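\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\fq}{\mathfrak q}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{\bfseries The Exact Threshold for Information--Computation Inversion
in Pseudo-Marginal MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finer observation can leave a finite Monte Carlo run with larger total risk
than a coarser one. Xu (2026) gave a sufficient condition for this inversion
in terms of information gain, event flow and coarse-kernel contraction. Under
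the same hypotheses, we compute the least possible risk difference for every
model and run length. This gives a necessary and sufficient condition for the
hypotheses to force inversion. The main step is an extremal theorem: among
binary sequences with a given mean and bounded flow, a circle rotation has the
least occupation count in convex order. For reversible kernels, the threshold
holds for all square-integrable functionals and is attained by pseudo-marginal
chains. In Xu's bootstrap model, we extend inversion from one sampler to every
exact procedure based on fresh simulations, over a range of budgets of optimal
order.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

More detailed data reduce posterior uncertainty on average. They can also slow
the sampler that evaluates the posterior. In a finite run the second effect may
be the larger one. We determine exactly when bounds on the speed of the two
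samplers force this outcome.

Pseudo-marginal MCMC is a natural setting, because a detailed observation is
hard to match by simulation. Noisier likelihood estimates raise asymptotic
variance \citep{andrieu2009,andrieu2016}. The choice of an ABC tolerance
involves a related trade-off \citep{barber2015}. \citet{xu2026} formulated the
finite-run comparison and named it information--computation inversion.
Theorem~1 of that paper derives a sufficient condition from a union bound on
event changes. Its Theorem~2 exhibits inversion for a particular bootstrap
chain after ten transitions. These are the results that we improve.

Several bounds bear on the problem. Spectral formulas give the stationary error
of reversible chains \citep{rudolf2012}. The lag-one correlation bounds their
asymptotic variance from below \citep{caracciolo1990}. Holding probabilities
give an asymptotic lower bound without reversibility \citep{brown2026}. For
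Bernoulli variables with pairwise laws given on a tree, the Hunter--Worsley
inequality bounds the probability of a union \citep{hunter1976,worsley1982}.
Linear programs give extremal tail probabilities and worst-case shortfalls
\citep{padmanabhan2019,dhara2021}. The convex-order minimum of the sum is known
when only the means are prescribed \citep{fontana2022}. Evenly spaced sequences
are optimal in queueing and lattice-gas problems
\citep{hajek1985,jedrzejewski2000}. To our knowledge, the convex-order minimum
under a flow constraint has not been identified.

We first ask how much error a flow bound implies.
Section~\ref{sec:setting} fixes the hypotheses.
Section~\ref{sec:threshold} finds the extremal event process and deduces our
main result, Theorem~\ref{thm:exact}, which replaces Xu's lower bound by the
attained minimum. The optimal model-free constants, the duration of inversion
and a version for convex losses follow.

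We then ask whether a different algorithm could avoid inversion.
Section~\ref{sec:simulator} bounds the error of every exact procedure by its
number of simulator calls. In the bootstrap model, inversion survives any
choice of particle count, proposal, stopping rule or averaging weights within
this class.

\section{Total risk and admissible samplers}
\label{sec:setting}

\subsection{Extended posteriors and event flow}

We use the framework of \citet{xu2026}. All spaces are standard Borel. Let $F$
be an observation on a parameter $\Theta$, and let $C=T(F)$ be a coarsening.
For a square-integrable $H=h(\Theta)$ and an outcome $y$ of either observation,
put $p_y=\E(H\mid y)$ and $v_y=\Var(H\mid y)$. Unless stated otherwise, $h$ is
the indicator of an event, so that $v_y=p_y(1-p_y)$.

A sampler at $y$ consists of a law $\Pi_y$ on an extended space, whose
parameter marginal is the posterior, and a $\Pi_y$-invariant kernel $P_y$. In
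pseudo-marginal MCMC, the extended state includes the retained likelihood
estimate. We regard $h$ as a function of that state. The chain $(X_t)$ starts
from $\Pi_y$ and is independent of $\Theta$ given $y$. After $B\geq2$
transitions it reports $A=B^{-1}\sum_{t=1}^Bh(X_t)$. Conditional independence
splits its total risk as
\begin{equation}
 j_y=\E\{(A-H)^2\mid y\}=v_y+e_y,\qquad e_y=\E\{(A-p_y)^2\mid y\}.
 \label{eq:risk}
\end{equation}
The flow of the sampler is
\[
 \fq_y=\tfrac12\E\bigl[\{h(X_1)-h(X_0)\}^2\mid y\bigr].
\]
For an event, this is the stationary probability of a step from $\{h=1\}$ to
$\{h=0\}$.

\subsection{The inversion margin}

Fix a coarse outcome $c$ with $v_c>0$, and write $\E_c$ for expectation given
$C=c$. The information gain, the relative gain and the margin are
\[
 G_c=v_c-\E_cv_F\geq0,\qquad \gamma=G_c/v_c,\qquad \Delta_c=\E_cj_F-j_c.
\]
Inversion means that $G_c>0$ and $\Delta_c>0$.

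\begin{definition}[Admissible samplers]
Let $r>0$ and $0\leq a<1$. A family of samplers is admissible if
$\fq_f\leq rv_f$ for almost every fine outcome $f$ given $c$, and
$\|P_cg\|_2\leq a\|g\|_2$ for all centered $g\in L^2(\Pi_c)$.
\end{definition}

Set $c_B=(B^2-1)/(3B)$ and
\begin{align*}
 D_B(x)&=\frac1{B^2}\Bigl\{B+2\sum_{k=1}^{B-1}(B-k)x^k\Bigr\},\\
 M_B(\lambda)&=v_c\{(1-\gamma)(1+\lambda)-1-D_B(a)\}.
\end{align*}
Theorem~1 of \citet{xu2026} states that every admissible family satisfies
\begin{equation}
 \Delta_c\geq M_B\{(1-c_Br)_+\}.
 \label{eq:xu}
\end{equation}
It rests on the estimate $e_f\geq(v_f-c_B\fq_f)_+$. It cannot certify inversion
in any model once $B\geq3/r+1$.

\section{The exact inversion threshold}
\label{sec:threshold}

\subsection{Occupation counts under a flow constraint}

For $p\in[0,1]$ and $q\geq0$, let $s=\min(q,1/B)$. With $U$ uniform on
$[0,1)$, define the rotation count
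\begin{equation}
 S^*_{p,q}=\sum_{t=1}^B\one\{(U+ts)\bmod1<p\}.
 \label{eq:rotation}
\end{equation}

\begin{theorem}[The rotation is least in convex order]
\label{thm:convex}
Let $H_1,\ldots,H_B$ be Bernoulli$(p)$ variables, with any joint law such that
$\Pr(H_t=1,H_{t+1}=0)\leq q$ for $1\leq t<B$. Let $S$ be their sum. Then
\[
 \E\varphi(S)\geq\E\varphi(S^*_{p,q})
 \quad\text{for every convex }\varphi:[0,B]\to\mathbb R.
\]
The summands in \eqref{eq:rotation} satisfy the same hypotheses. The minimum
of $\Var(S/B)$ is
\begin{equation}
 \mathcal E_B(p,q)=p(1-p)-\frac2{B^2}\sum_{k=1}^{B-1}
 \min\{qk(B-k),\ k(1-p),\ (B-k)p\}.
 \label{eq:minvar}
\end{equation}
\end{theorem}

\noindent\textit{Proof sketch.}\quad
Modulo $B$, the count $S$ is a signed sum of the times at which the event
changes. Every convex function of $S$ is an affine function minus a
nonnegative combination of tent functions. Each tent is subadditive modulo
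$B$, so its expectation is controlled by the flow. A single rotation attains
the bounds for all the tents. Supplementary Section~\ref{supp:convex} contains
the details.

\medskip
Keeping only the first entry of each minimum in \eqref{eq:minvar} gives
$p(1-p)-c_Bq$, the estimate behind \eqref{eq:xu}. For $q\geq1/B$ the rotation
reduces to systematic sampling \citep{madow1949}. The theorem covers all
intermediate flows and needs no Markov property.

\subsection{The least margin in a given model}

\begin{theorem}[A necessary and sufficient condition for forced inversion]
\label{thm:exact}
Fix any joint law of $(\Theta,F)$, a coarse outcome $c$ with $v_c>0$, and
$B\geq2$, $r>0$, $0\leq a<1$.
\begin{enumerate}
\item[(i)] Over all admissible families,
\begin{equation}
 \min\Delta_c=\E_c\,\mathcal E_B(p_F,rv_F)-v_cD_B(a)-G_c.
 \label{eq:exact}
\end{equation}
Thus inversion holds for every admissible family if and only if
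\[
 0<G_c<\E_c\,\mathcal E_B(p_F,rv_F)-v_cD_B(a).
\]
Requiring uniformly ergodic kernels does not change the infimum.
\item[(ii)] Let $r\leq1$, and let $h$ be any square-integrable functional.
Over admissible families with reversible fine kernels,
\begin{equation}
 \min\Delta_c=M_B\{D_B(1-r)\}.
 \label{eq:exact-rev}
\end{equation}
Thus inversion holds for every such family if and only if
\[
 0<\gamma<\frac{D_B(1-r)-D_B(a)}{1+D_B(1-r)}.
\]
Pseudo-marginal independence samplers attain this minimum.
\end{enumerate}
\end{theorem}

Part (i) has exactly the hypotheses of \eqref{eq:xu}. Since its minimum is
attained in each model, no stronger lower bound follows from them. Part (ii)
covers every pseudo-marginal Metropolis--Hastings kernel, including those with
correlated or selectively coupled auxiliary updates. \citet{xu2026} obtained
$e_f\geq v_fD_B(1-\fq_f/v_f)$ for an independence sampler, using positivity of
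its operator and Jensen's inequality. We adapt that argument and remove the
positivity requirement. For $r\geq1$, independent posterior sampling is
admissible, so inversion is never forced. The proof is in Supplementary
Section~\ref{supp:exact}.

For an example without reversibility, take $B=40$, $r=1/10$ and $a=3/4$.
Suppose that the event is rare, with $p_F\leq1/40$. Here $(1-c_Br)_+=0$, so
\eqref{eq:xu} certifies nothing. Part (i) shows that every refinement with
$G_c>0$ is inverted. Supplementary Section~\ref{supp:constants} verifies this
and proves the next two propositions.

\subsection{Optimal constants and the duration of inversion}

A bound of the form $\Delta_c\geq M_B(\lambda)$ uses the model only through
$v_c$ and $\gamma$. We can identify the best such bounds. Define
\begin{equation}
 \rho(p)=\frac{\mathcal E_B\{p,rp(1-p)\}}{p(1-p)}
 =1-\frac2{B^2}\sum_{k=1}^{B-1}
 \min\Bigl\{rk(B-k),\frac kp,\frac{B-k}{1-p}\Bigr\}
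 \label{eq:rho}
\end{equation}
and
\[
 \Lambda(R)=
 \begin{cases}
 1-R/3,&0\leq R\leq2,\\
 (R-1)(4-R)^2/(3R^2),&2\leq R\leq4,\\
 0,&R\geq4.
 \end{cases}
\]

\begin{proposition}[Optimal model-free constants]
\label{prop:constants}
Fix $B$, $a$, $0<r\leq1$ and $0<\gamma<1$. The largest $\lambda$ such that
$\Delta_c\geq M_B(\lambda)$ for all models with relative gain $\gamma$ and all
admissible families is as follows.
\begin{enumerate}
\item[(i)] For events, it is $\lambda_B^*=\min_{0<p<1}\rho(p)$, and
\[
 \Lambda(Br)\leq\lambda_B^*\leq\Lambda(Br)+B^{-2}.
\]
It exceeds $(1-c_Br)_+$ exactly when $2/(B-1)<r<B/\lfloor B^2/4\rfloor$.
\item[(ii)] For square-integrable functionals, it is
\[
 \frac{\sin^2(B\omega/2)}{B^2\sin^2(\omega/2)},\qquad
 \omega=\min\{\arccos(1-r),2\pi/B\}.
\]
\end{enumerate}
\end{proposition}

For small $r$, these constants vanish after about $4/r$ and $\pi\sqrt{2/r}$
transitions, respectively. The reversible constant $D_B(1-r)$ is positive at
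every horizon. Inversion can therefore be forced for much longer.

\begin{proposition}[Duration under reversibility]
\label{prop:duration}
Let $0<r<1-a$ and $\gamma>0$. The horizons at which \eqref{eq:exact-rev} is
positive form a finite, possibly empty, interval of integers. For small
$\gamma$ this interval is $\{2,\ldots,B_\gamma\}$, where
\[
 \lim_{\gamma\downarrow0}\gamma B_\gamma=\frac2r-\frac2{1-a}.
\]
\end{proposition}

The ratio of $B_\gamma$ to the longest horizon certified by \eqref{eq:xu} is
thus unbounded. Xu's numerical example has $r=1/4$, $a=1/2$ and $\gamma=1/16$.
There \eqref{eq:xu} certifies $2\leq B\leq6$, while the exact range for
reversible fine kernels is $2\leq B\leq51$.

\subsection{Convex losses}

Let $\ell(x,i)$ be a real-valued loss, convex in the report $x\in[0,1]$ for
each event value $i\in\{0,1\}$. Put $\ell_p(x)=p\ell(x,1)+(1-p)\ell(x,0)$. The
total risk at $y$ is now $\E\{\ell_{p_y}(A)\mid y\}$.

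\begin{proposition}[The least margin for a convex loss]
\label{prop:loss}
Over families with $\fq_f\leq rv_f$ and $P_c(x,\cdot)\geq(1-a)\Pi_c$ for all
$x$, the least fine-minus-coarse risk is
\[
 \E_c\,\ell_{p_F}(S^*_{p_F,rv_F}/B)-\E\,\ell_{p_c}(S^\circ/B).
\]
Here $U$ in \eqref{eq:rotation} is independent of $F$, and $S^\circ$ is the
stationary event count under $aI+(1-a)\Pi_c$. One family attains the minimum
for all $\ell$.
\end{proposition}

The same coarse chain is extremal for exponential moments in
\citet{leon2004}. The minorization gives the full convex order through
regeneration; see Supplementary Section~\ref{supp:exact}.

\section{Inversion for all exact simulator procedures}
\label{sec:simulator}

\subsection{Error and the number of simulator calls}

Flow is a property of a chosen kernel. We now give a bound that does not refer
to one. Suppose that $F$ is a discrete function of a latent variable
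$Z\sim\mu_\theta$. Write $L_\theta(f)$ for the probability that a draw from
$\mu_\theta$ matches $f$.

\begin{definition}[Exact simulator procedure]
A simulator procedure receives $f$, a random seed and one posterior draw of
$(\Theta,Z)$. At each call it selects a parameter $\theta$ from its history and
receives a fresh draw from $\mu_\theta$. It stops according to its history and
reports $A\in[0,1]$. It is exact if, for some $\eta>0$, it stops almost surely
and is unbiased for the posterior event probability under every simulator
$\mu'$ with $\sup_{\theta,z}|(d\mu'_\theta/d\mu_\theta)(z)-1|\leq\eta$.
\end{definition}

The stationary average of any sampler that uses fresh simulations and is valid
for all simulators is exact. Reversibility is not required, and fixed burn-in,
thinning and convex weights are allowed. The decomposition \eqref{eq:risk}
still applies.

\begin{proposition}[A bound for every exact procedure]
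\label{prop:calls}
Suppose $v_f>0$ and $s_i=\sup\{L_\theta(f):h(\theta)=i\}<1$ for $i=0,1$. An
exact procedure making at most $n$ calls in expectation satisfies
\[
 e_f\geq\frac{v_f\kappa_f}{\kappa_f+n},\qquad
 \kappa_f=v_f\bigl(\sqrt{1/s_0-1}+\sqrt{1/s_1-1}\bigr)^2.
\]
For every integer $n\geq1$ and every value $s_0=s_1\in(0,1)$, equality holds
for some model and procedure.
\end{proposition}

This is an application of the sequential Cram\'er--Rao method of
\citet{wolfowitz1947}. Supplementary Section~\ref{supp:simulator} gives a direct
proof that allows adaptive parameter choices.

\subsection{The cell model}

The model of \citet[Section~3.2]{xu2026} has $\Theta$ uniform on $\{-1,1\}$ and
$h(\theta)=\one\{\theta=1\}$. The latent density is $(1+4\theta z/5)/2$ on
$[-1,1]$. The observation $F$ identifies which of $2K$ equal cells contains
$Z$, and $C$ is the sign of $Z$. The $N$-particle bootstrap chain proposes from
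the prior and estimates the likelihood by the fraction of matches in $N$ fresh
draws. Write $J_F$ and $J_C$ for total risks averaged over the observation.

\begin{theorem}[Inversion against every exact procedure]
\label{thm:cell}
Let $K\geq8$ and $\kappa=(8K-3)/5$. On the coarse observation, run the
stationary $N$-particle bootstrap chain for $B$ transitions. On the fine
observation, use any exact procedure with at most $n$ expected calls at each
outcome. Then
\begin{equation}
 300(J_F-J_C)>\frac{59\kappa}{\kappa+n}-4-63D_B(1/2).
 \label{eq:cell}
\end{equation}
\begin{enumerate}
\item[(i)] For every $N\geq1$ and $B\geq2$, if $n=(B+1)N$ and $K\geq5n$, then
$J_F-J_C>0.003$.
\item[(ii)] If $N=1$ and $B=n$, then $J_F>J_C$ whenever $5\leq n\leq14K$.
\item[(iii)] If $n\geq60K$, then $n$ transitions of the stationary one-particle
fine chain have smaller total risk than any procedure based on $C$.
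\end{enumerate}
\end{theorem}

In (i) and (ii), the fine procedure is allowed at least as many calls as the
coarse chain, including those needed to form its initial count. Part (i)
extends the inversion in Theorem~2 of \citet{xu2026}, at a higher resolution,
to every horizon and every exact procedure. Parts (ii) and (iii) show that the
budget at which refinement begins to pay is of order $K$.

\section{Discussion}

The flow and contraction hypotheses determine a least margin in each model. A
rotation attains it among invariant kernels, and a lazy independence chain
attains it among reversible kernels. The extremal samplers use exact posterior
draws. They show what the hypotheses imply and are not proposed as algorithms.
A particular pair of samplers may be inverted even when the least margin is
negative.

In the range of Theorem~\ref{thm:cell}(ii), avoiding inversion requires either
bias or access to the model beyond fresh simulations. The coupled count update
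in Xu's repair theorem has such access, since it draws from a joint law of the
match counts at two parameters.

All our results assume posterior initialization, and those of
Section~\ref{sec:threshold} assume a fixed number of transitions. We have not
determined the exact margin for general initial laws or state-dependent costs.

\clearpage
\begin{center}
{\Large\bfseries Supplementary Material}
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Convex order under a flow constraint}
\label{supp:convex}

We prove Theorem~\ref{thm:convex}. If $q=0$ or $p\in\{0,1\}$, all the $H_t$
coincide almost surely and the claims are immediate. Assume $q>0$ and $0<p<1$.
Write $m_k(q)$ for the $k$th minimum in \eqref{eq:minvar}.

\subsection{Tent functions}

For $1\leq k<B$ and $x\in\{0,\ldots,B\}$, put
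\begin{equation}
 \phi_k(x)=\frac{\min\{(B-k)x,\ k(B-x)\}}B=\frac{B-k}Bx-(x-k)_+.
 \label{eq:tent}
\end{equation}
This function vanishes at $0$ and $B$. Its second difference is $-1$ at $k$ and
zero at the other interior points. Hence any function $\varphi$ on
$\{0,\ldots,B\}$ satisfies
\begin{equation}
 \varphi(x)=\Bigl(1-\frac xB\Bigr)\varphi(0)+\frac xB\varphi(B)
 -\sum_{k=1}^{B-1}d_k\phi_k(x),
 \label{eq:green}
\end{equation}
where $d_k=\varphi(k+1)-2\varphi(k)+\varphi(k-1)$. Indeed, the two sides have
the same endpoint values and second differences. Convexity gives $d_k\geq0$.
Since $S$ and $S^*_{p,q}$ both have mean $Bp$, the convex order follows from
\begin{equation}
 \E\phi_k(S)\leq m_k(q)=\E\phi_k(S^*_{p,q}),\qquad1\leq k<B.
 \label{eq:goal}
\end{equation}
Taking $\varphi(x)=x^2$, for which $d_k=2$, then gives \eqref{eq:minvar}.

\subsection{Subadditivity and the upper bound}

Extend $\phi_k$ to $\mathbb Z$ with period $B$. Up to scaling, this is the
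mixed-integer function of \citet{gomory1972}, whose subadditivity is classical.
To verify it, let $\psi(x)=\max\{(B-k)x,-kx\}/B$. The function $\psi$ is
subadditive, decreasing on $x\leq0$ and increasing on $x\geq0$. Comparison with
\eqref{eq:tent} gives
\[
 \phi_k(x)=\min_{j\in\mathbb Z}\psi(x+jB).
\]
Choosing minimizing representatives of $x$ and $y$ yields
$\phi_k(x+y)\leq\phi_k(x)+\phi_k(y)$.

Summation by parts gives
\[
 S=BH_B+\sum_{t=1}^{B-1}t(H_t-H_{t+1}).
\]
By periodicity and subadditivity, every path therefore satisfies
\[
 \phi_k(S)\leq\sum_{t=1}^{B-1}
 \bigl[\phi_k(t)\one\{H_t>H_{t+1}\}+\phi_k(B-t)\one\{H_t<H_{t+1}\}\bigr].
\]
The two indicators have equal expectations because $\E H_t=\E H_{t+1}$. Each
expectation is at most $q$. Also $\sum_{t=1}^{B-1}\phi_k(t)=k(B-k)/2$, the area
of a triangle with base $B$ and height $k(B-k)/B$. Thus
\[
 \E\phi_k(S)\leq qk(B-k).
\]
For $k=1$ this is the Hunter--Worsley bound $\Pr(S\geq1)\leq p+(B-1)q$.

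Taking expectations of the two affine functions in the minimum in
\eqref{eq:tent} gives $\E\phi_k(S)\leq(B-k)p$ and $\E\phi_k(S)\leq k(1-p)$.
This proves the inequality in \eqref{eq:goal}.

\subsection{Equality for the rotation}

Let $z_t=(U+ts)\bmod1$. Each $z_t$ is uniform. A step out of $[0,p)$ requires
$p-s\leq z_t<p$, which has probability at most $s\leq q$. The summands in
\eqref{eq:rotation} therefore satisfy the hypotheses of the theorem.

Since $0<s\leq1/B$, the points $z_1,\ldots,z_B$ are distinct and in cyclic
order. They cut the circle into $B-1$ gaps of length $s$ and one gap of length
$1-(B-1)s$. From each point, draw the closed arc that runs forward across $k$
gaps. Of these arcs, $B-k$ have length $ks$. The other $k$ cross the last gap
and have length $1-(B-k)s$.

An arc lies in $[0,p)$ exactly when its starting point lies there and is
followed in $[0,p)$ by at least $k$ of the points. The number of such arcs is
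thus $(S^*_{p,q}-k)_+$. An arc of length $l$ with a uniform starting point lies
in $[0,p)$ with probability $(p-l)_+$. Consequently,
\[
 \E(S^*_{p,q}-k)_+=u_++w_+,\qquad
 u=(B-k)(p-ks),\quad w=k\{p-1+(B-k)s\}.
\]
Because $Bs\leq1$, $w>0$ implies $u>0$. Hence $u_++w_+=\max(0,u,u+w)$, and
$u+w=Bp-k$. The second form in \eqref{eq:tent} gives
\[
 \E\phi_k(S^*_{p,q})=(B-k)p-\max\{0,\ (B-k)(p-ks),\ Bp-k\}=m_k(s).
\]
If $q\leq1/B$, then $s=q$ and we are done. Otherwise, the cases $p\leq k/B$ and
$p>k/B$ show that $\min\{k(1-p),(B-k)p\}\leq k(B-k)/B$. So
$m_k(q)=m_k(1/B)=m_k(s)$. This completes the proof of \eqref{eq:goal}.\qed

\section{The exact margin}
\label{supp:exact}

By \eqref{eq:risk}, $\Delta_c=\E_ce_F-e_c-G_c$. The samplers at different
outcomes can be chosen separately. We therefore maximize $e_c$ and minimize
each $e_f$. Outcomes with $v_f=0$ have $e_f=0$ under every sampler, and we use
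$P_f=\Pi_f$ there. We drop outcome subscripts where possible. With $g=h-p$,
stationarity gives
\begin{equation}
 e=\frac1{B^2}\Bigl\{Bv+2\sum_{k=1}^{B-1}(B-k)\langle g,P^kg\rangle_\Pi\Bigr\}.
 \label{eq:cov}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:exact}(i)}

Contraction gives $\langle g,P_c^kg\rangle\leq a^kv_c$, so $e_c\leq v_cD_B(a)$,
as in \citet{xu2026}. The admissible kernel $aI+(1-a)\Pi_c$ gives equality.
Theorem~\ref{thm:convex} gives $e_f\geq\mathcal E_B(p_f,rv_f)$.

To attain the last bound, start from any extended posterior $\Pi$ and adjoin an
independent uniform coordinate $u\in[0,1)$. Define the phase
\[
 z=\begin{cases}pu,&h(x)=1,\\p+(1-p)u,&h(x)=0.\end{cases}
\]
The map $(x,u)\mapsto(x,z)$ is one-to-one. Under the enlarged target, $z$ is
uniform, and $x$ has conditional law $\Pi(\cdot\mid h=\one\{z<p\})$. Let the
kernel add $\min(rv,1/B)$ to $z$ modulo one, then redraw $x$ from its
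conditional law at the new phase. This preserves the target and is measurable
in $f$. Its event count is distributed as $S^*_{p,rv}$, and its flow is at most
$rv$. This proves \eqref{eq:exact}. The equivalence follows because the minimum
is attained.

For uniform ergodicity, take $0<\eta<\min(r,1)$. Let $P'$ be the rotation
kernel built with $r-\eta$, and let $\Pi'$ be its target. The kernel
$(1-\eta)P'+\eta\Pi'$ is uniformly ergodic and has flow at most
$(r-\eta)v+\eta v=rv$. Its $B$-step path law is within total variation $B\eta$
of that of $P'$. Its error is thus at most
$\mathcal E_B\{p,(r-\eta)v\}+B\eta$. By \eqref{eq:minvar}, this tends to
$\mathcal E_B(p,rv)$ uniformly in $p$ as $\eta\downarrow0$. The extremal coarse
kernel is already uniformly ergodic.\qed

\subsection{Proof of Theorem~\ref{thm:exact}(ii)}

The coarse argument above holds for every square-integrable $h$. For a
reversible fine kernel, let $\sigma$ be the normalized spectral measure of $g$
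on $[-1,1]$. Then $e=v\int D_B\,d\sigma$ by \eqref{eq:cov}, and
$\int x\,\sigma(dx)=1-\fq/v\geq1-r$.

Let $\widetilde D$ equal $D_B$ on $[0,1]$ and its tangent line at zero on
$[-1,0]$. The coefficients of $D_B$ are nonnegative, so $\widetilde D$ is convex
and nondecreasing. For $-1\leq x\leq0$,
\[
 D_B(x)-\widetilde D(x)=\frac2{B^2}\sum_{k=2}^{B-1}(B-k)x^k\geq0,
\]
since the terms alternate, decrease in absolute value and start with a
nonnegative one. Jensen's inequality gives
\[
 e\geq v\int\widetilde D\,d\sigma\geq v\widetilde D(1-r)=vD_B(1-r).
\]

For equality, propose independently from the posterior. Estimate the likelihood
by its true value times $W$, where $W=1/r$ with probability $r$ and $W=0$
otherwise. The retained weight is always $1/r$, and a proposal is accepted
exactly when its weight is positive. This pseudo-marginal kernel is
$(1-r)I+r\Pi$. It has flow $rv$ and error $vD_B(1-r)$. Replacing $r$ by $1-a$
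realizes the extremal coarse kernel in the same way.\qed

\subsection{Proof of Proposition~\ref{prop:loss}}

Each $\ell_p$ is convex. By Theorem~\ref{thm:convex}, the rotation kernel
minimizes the fine risk at every outcome. It remains to show that the coarse
count is at most $S^\circ$ in convex order.

For $a=0$ the coarse kernel is $\Pi_c$, and there is nothing to prove.
Otherwise write $P_c=(1-a)\Pi_c+aR$, where $R$ is a $\Pi_c$-invariant Markov
kernel. Select between the two components by independent coins and condition on
the coins. The draws from $\Pi_c$ divide the run into independent blocks, in
which every state has law $\Pi_c$. The count $V$ in a block of length $m$ lies
in $[0,m]$ and has mean $mp_c$. For convex $\varphi$,
\[
 \E\varphi(V)\leq(1-p_c)\varphi(0)+p_c\varphi(m).
\]
The right side is the value obtained when $R=I$. Replace the blocks one at a
time, conditioning on the others, and then average over the coins.\qed

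\section{Optimal constants and horizons}
\label{supp:constants}

\subsection{Proof of Proposition~\ref{prop:constants}(i)}

\paragraph{Optimality.}
The function $\rho$ is continuous and symmetric about $1/2$. For $p\leq1/B$,
the entry $k/p$ in \eqref{eq:rho} is at least $(B-k)/(1-p)$ and can be omitted.
Thus $\rho$ is nonincreasing on $(0,1/B]$ and attains its minimum at some
$p^*\in[1/B,1-1/B]$. Equation~\eqref{eq:exact} gives
$\Delta_c\geq M_B(\lambda_B^*)$.

Let $\Theta=H$ be Bernoulli$(p^*)$ and let $C$ be constant. Let $F$ reveal
$\Theta$ with probability $\gamma$ and be blank otherwise, independently of
$\Theta$. The relative gain is $\gamma$, and \eqref{eq:exact} equals
$M_B(\lambda_B^*)$. No larger constant is valid.

\paragraph{Comparison with \eqref{eq:xu}.}
We have $\rho\geq0$ and $\rho\geq1-c_Br$. Equality holds in the second bound
exactly when the first entry of every minimum in \eqref{eq:rho} is least. This
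means $r(B-1)\max(p,1-p)\leq1$, which holds for some $p$ exactly when
$r(B-1)\leq2$.

Next, $\rho(p)=0$ exactly when $S^*_{p,q}$ is constant, where $q=rp(1-p)$. This
requires $p=k/B$ for some $k$. Then \eqref{eq:goal} gives
$k(B-k)/B\leq qk(B-k)$, so $q\geq1/B$. Conversely, these two conditions give
$S^*_{p,q}=k$. They hold for some $k$ exactly when
$r\lfloor B^2/4\rfloor\geq B$. The minimum of $\rho$ exceeds $(1-c_Br)_+$
exactly when neither equality is possible.

\paragraph{The limiting profile.}
Put $R=Br$ and
\[
 w_p(t)=\min\{Rt(1-t),\ t/p,\ (1-t)/(1-p)\},\qquad0\leq t\leq1.
\]
Then $\rho(p)=1-2B^{-1}\sum_kw_p(k/B)$. The function $w_p$ is concave and
vanishes at both endpoints. The trapezoidal rule underestimates its integral,
so $\rho(p)\geq1-2\int_0^1w_p$.

Suppose $R\leq4$, and set $\alpha=[1-1/\{R(1-p)\}]_+$ and
$\beta=\{1-1/(Rp)\}_+$. Then $\alpha+\beta\leq1$: each is less than one, and
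when both are positive their sum is $2-1/\{Rp(1-p)\}$. The second entry of
$w_p$ is below the first on $(0,\beta)$, by $Rt(\beta-t)$. The third is
similarly below the first on the disjoint interval $(1-\alpha,1)$. Therefore
\[
 1-2\int_0^1w_p=1-\frac R3+\frac R3(\alpha^3+\beta^3).
\]
The derivative of $\alpha^3+\beta^3$ in $p$ is
$3R\{\beta^2(1-\beta)^2-\alpha^2(1-\alpha)^2\}$. It is nonnegative for
$p\geq1/2$, because there
\[
 \beta(1-\beta)-\alpha(1-\alpha)=(\beta-\alpha)(1-\alpha-\beta)\geq0.
\]
By symmetry, $1-2\int w_p$ is least at $p=1/2$. Its value there is
$1-R/3+(2R/3)(1-2/R)_+^3=\Lambda(R)$. For $R\geq4$, we have
$w_{1/2}(t)=2\min(t,1-t)$, so $1-2\int w_{1/2}=0=\Lambda(R)$, while
$\rho\geq0$. In both cases $\lambda_B^*\geq\Lambda(R)$.

On a cell of width $1/B$, a concave function lies between its chord and its
endpoint tangents. The trapezoidal error is at most the fall in slope divided
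by $8B^2$. The slope of $w_{1/2}$ falls by at most $4$ in total. Hence
$\lambda_B^*\leq\rho(1/2)\leq\Lambda(R)+B^{-2}$.\qed

\subsection{Proof of Proposition~\ref{prop:constants}(ii)}

By Herglotz's theorem, the autocorrelations of $h(X_t)$ are
$\int\cos(k\xi)\,\sigma(d\xi)$ for a probability measure $\sigma$ on $[0,\pi]$.
Thus $\int\cos\xi\,d\sigma\geq1-r$ and $e=v\int Q(\cos\xi)\,d\sigma$, where
\[
 Q(\cos\xi)=\frac1{B^2}\Bigl|\sum_{t=0}^{B-1}e^{it\xi}\Bigr|^2
 =\frac{2^{B-1}}{B^2}\prod_{j=1}^{B-1}\{\cos\xi-\cos(2\pi j/B)\}.
\]
The product follows by factoring $1+z+\cdots+z^{B-1}$. Let $x_B=\cos(2\pi/B)$.
On $[x_B,1]$, the polynomial $Q$ is a product of nonnegative increasing affine
functions. It is convex and increasing there, and $Q(x_B)=0$. Since $Q\geq0$ on
$[-1,1]$, the function $Q\{\max(x,x_B)\}$ is a convex nondecreasing minorant.
Jensen's inequality gives $e\geq vQ(\cos\omega)$, and $Q(\cos\omega)$ is the
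stated constant.

For equality, take $C$ constant, $F\sim N(0,\gamma)$,
$\Theta\mid F\sim N(F,1-\gamma)$ and $h(\theta)=\theta$. Adjoin an independent
standard normal coordinate to the standardized parameter. Let the fine kernel
rotate this pair through the angle $\omega$. Then $\sigma$ is the point mass at
$\omega$, and $\fq=v(1-\cos\omega)\leq rv$. Use $aI+(1-a)\Pi_c$ as the coarse
kernel.\qed

\subsection{Proof of Proposition~\ref{prop:duration}}

Put $b=1-r>a$ and $\delta_B=M_B\{D_B(b)\}/v_c$. With
$\chi(k)=(1-\gamma)b^k-a^k-\gamma$ and $a^0=1$,
\[
 B^2\delta_B=\sum_{m=1}^B\Bigl\{\chi(0)+2\sum_{k=1}^{m-1}\chi(k)\Bigr\}.
\]
The sequence $\chi(k)/b^k=1-\gamma-(a/b)^k-\gamma b^{-k}$ is concave. The
positive terms of $\chi$ are therefore consecutive. Partial summation preserves
this property: starting from zero, the sums are first nonincreasing, then
increasing, then nonincreasing. Applying this twice shows that
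$\{B:\delta_B>0\}$ is an interval.

Geometric summation gives
\begin{equation}
 D_B(x)=\frac{1+x}{B(1-x)}-\frac{2x(1-x^B)}{B^2(1-x)^2},\qquad0\leq x<1.
 \label{eq:closed}
\end{equation}
Hence $\delta_B\to-\gamma$ as $B\to\infty$, and the interval is finite. As
$\gamma\downarrow0$, we have $\delta_2\to(b-a)/2>0$. For fixed $t>0$ and
$B=\lfloor t/\gamma\rfloor$, \eqref{eq:closed} also gives
\[
 \frac{\delta_B}\gamma\longrightarrow
 -1+\frac1t\Bigl(\frac2r-\frac2{1-a}\Bigr).
\]
The sign of this limit and the interval property give the limit of
$\gamma B_\gamma$.\qed

\subsection{The two numerical examples}

Take $B=40$, $r=1/10$ and $0<p\leq1/40$. Monotonicity of $\rho$ on this range
gives
\[
 \rho(p)\geq\rho(1/40)
 =1-\frac1{800}\Bigl(\frac{363}2+435\cdot\frac{40}{39}\Bigr)>0.215.
\]
If $p_F\leq1/40$, then $\E_cv_F\geq39p_c/40\geq39v_c/40$. Also
$D_{40}(3/4)<7/40$. So $\Delta_c/v_c>(39/40)(1.215)-1.175>0$.

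Now take $r=1/4$, $a=1/2$ and $\gamma=1/16$. The bound \eqref{eq:xu} is positive
exactly when $15(1-c_B/4)_+>1+16D_B(1/2)$. This fails for $B\geq13$, and
substitution for $B\leq12$ leaves $2\leq B\leq6$. By \eqref{eq:closed},
\[
 16B^2\delta_B=-B^2+57B-296+360(3/4)^B-64(1/2)^B.
\]
This equals $1/2$ at $B=2$, exceeds $10$ at $B=51$ and is below $-35$ at
$B=52$. Proposition~\ref{prop:duration} gives the range $2\leq B\leq51$.

\section{Exact simulator procedures}
\label{supp:simulator}

\subsection{Proof of Proposition~\ref{prop:calls}}

Drop $f$ from the notation. Put $\zeta_i=\sqrt{1/s_i-1}$ and
$\zeta=\zeta_0+\zeta_1$. Set $x_1=\zeta_1/\zeta$ and $x_0=-\zeta_0/\zeta$. For
small $\delta>0$, change the match probability at $\theta$ to
$L_\theta\exp(\delta x_{h(\theta)})$. Keep the conditional laws of $Z$ given a
match and given no match. Since $s_0,s_1<1$, the density ratios tend to one
uniformly, so exactness applies for small $\delta$.

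As $x_1-x_0=1$, the posterior log odds of the event increase by $\delta$. The
new event probability is $p_\delta=p+v\delta+O(\delta^2)$. The posterior law of
$(\Theta,Z)$ given the event value is unchanged. The Kullback--Leibler
divergence between the two laws of the initial draw is therefore that between
Bernoulli$(p)$ and Bernoulli$(p_\delta)$, namely $v\delta^2/2+O(\delta^3)$.

For a call with $L=L_\theta$ and $u=\delta x_{h(\theta)}$, the divergence is
\[
 -Lu+(1-L)\log\frac{1-L}{1-Le^u}
 =\frac L{1-L}\frac{u^2}2+O(\delta^3)
 \leq\frac{\delta^2}{2\zeta^2}+O(\delta^3).
\]
The remainder is uniform over $0\leq L\leq\max(s_0,s_1)$.

Let $Q_\delta$ be the law of the whole history, padded with a dummy symbol
after stopping. The seed and the decision rules do not depend on $\delta$.
Apply the chain rule for divergence to the first $m$ calls. A call contributes
only when it is made, and the expected number of calls under $Q_0$ is at most
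$n$. Letting $m\to\infty$ gives
\begin{equation}
 \KL(Q_0\|Q_\delta)\leq\tfrac12\mathcal I\delta^2+O(\delta^3),\qquad
 \mathcal I=v+n/\zeta^2.
 \label{eq:kl}
\end{equation}

For bounded $W$, Jensen's inequality gives
$\KL(Q_0\|Q_\delta)\geq\E_0W-\log\E_\delta e^W$. Take
$W=-t\delta(A-p_\delta)$ with $t$ fixed. Exactness and boundedness of $A$ yield
\[
 \E_0W=tv\delta^2+O(\delta^3),\qquad
 \log\E_\delta e^W=\tfrac12t^2\delta^2\Var_\delta(A)+O(\delta^3).
\]
By \eqref{eq:kl} and Pinsker's inequality, $Q_\delta\to Q_0$ in total
variation. Hence $\Var_\delta(A)\to e_f$. Dividing by $\delta^2/2$ gives
$\mathcal I\geq2tv-t^2e_f$. The choice $t=\mathcal I/v$ yields
\[
 e_f\geq\frac{v^2}{\mathcal I}=\frac{v\kappa_f}{\kappa_f+n}.
\]

For equality, take a uniform prior on two points, one in the event, both with
match probability $s$. Then $\kappa_f=(1-s)/s$. At each step, simulate once at
the other point and move on a match. This chain preserves the posterior under
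every simulator. At the given simulator, its event values $H_0,\ldots,H_n$ have
correlations $(1-2s)^{|t-t'|}$. Put $V=H_0+H_n+2s\sum_{t=1}^{n-1}H_t$.
Geometric summation gives $\operatorname{Cov}(H_t,V)=2(1-s)v$ for each $t$. With
these weights held fixed, $A=V/\{2+2s(n-1)\}$ is exact. Its variance is
$v(1-s)/\{1+(n-1)s\}=v\kappa_f/(\kappa_f+n)$.\qed

\subsection{Proof of Theorem~\ref{thm:cell}}

A fine cell with center $x$ has predictive probability $1/(2K)$ and posterior
event probability $p=1/2+2x/5$. Its match probabilities are $p/K$ and
$(1-p)/K$. The squared centers average to $1/3-1/(12K^2)$. Each coarse outcome
has predictive probability $1/2$ and posterior event probability $1/2\pm1/5$.
The average posterior variances are thus
\[
 V_F=\frac{59}{300}+\frac1{75K^2},\qquad V_C=\frac{63}{300}.
\]

At a fine outcome, $3/5\leq2\sqrt v\leq1$. The upper bound gives
$K^2-K+v\geq(K-1+\sqrt v)^2$. Therefore
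\[
 \kappa_f=K-2v+2\sqrt{v(K^2-K+v)}\geq K+2\sqrt v\,(K-1)\geq\kappa.
\]
Proposition~\ref{prop:calls} gives $J_F\geq V_F\{1+\kappa/(\kappa+n)\}$.

For the coarse chain we repeat Xu's minorization. From a retained count
$k\leq N$, a proposed count $l$ is accepted with probability
$\min(1,l/k)\geq l/N$. The proposal law weighted by $l/N$ is $\Pi_c/2$. So
$P_c=(\Pi_c+R)/2$ for an invariant Markov kernel $R$, and $P_c$ contracts
centered functions by the factor $1/2$. Hence $J_C\leq V_C\{1+D_B(1/2)\}$.
Subtraction proves \eqref{eq:cell}. Given $\theta$, the stationary count is one
plus a $\operatorname{Bin}(N-1,L_\theta)$ variable. The coarse chain therefore
uses $BN+N-1$ calls.

For $K\geq8$ we have $\kappa\geq61K/40$. Equation~\eqref{eq:closed} gives
$D_B(1/2)<3/B$. With $D_2(1/2)=3/4$ and $D_3(1/2)=11/18$, it follows that
$D_B(1/2)\leq3/4$ for all $B\geq2$.

In (i), $\kappa\geq61n/8$. The right side of \eqref{eq:cell} is at least
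$59\cdot61/69-4-189/4>0.9$.

In (ii), it suffices that $59\kappa/(\kappa+n)\geq4+189/n$. This is equivalent
to
\[
 \kappa(55n-189)-n(4n+189)\geq0.
\]
The left side is concave in $n$, so we check the two endpoints. At $n=5$ it is
$86\kappa-1045$, which is positive because $\kappa\geq12.2$. At $n=14K\geq112$
we have $\kappa\geq61n/560$, so it is at least $n(1115n-117369)/560>0$.

In (iii), the one-particle fine kernel is $(1-m)I+m\Pi_f$ with $m=1/(2K)$. By
\eqref{eq:closed}, $D_n(1-m)<4K/n\leq1/15$. For $K\geq8$,
$V_F\leq63/320=15V_C/16$. Thus $J_F<16V_F/15\leq V_C$. Every procedure based on
$C$ has total risk at least $V_C$ by \eqref{eq:risk}.\qed

\end{document}
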